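# A Comparison Proof of Support Concentration for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zuazua proved that a diffusion model driven by the exact score concentrates on the support of a compactly supported data distribution, for every finite horizon and every level of sampling noise. Their proof uses relative entropy and assumes a positive initial density with finite entropy and second moment.

We derive this theorem from one comparison inequality between the generated law and the heat flow. The argument uses no entropy, no time reversal of paths, and no estimate of the score near the singular time. It applies to every absolutely continuous initialization, and the whole support is recovered whenever the initial density is positive almost everywhere.

In the same setting we give short proofs of almost sure convergence of the trajectories, of a mean-square rate $\sqrt t$ when the initial relative entropy is finite, and of the rate $\sqrt t$ along almost every deterministic trajectory when the data set is finite.

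## 1. Introduction

Score-based diffusion models [7, 14] generate samples in two stages. A data distribution $u_0$ is first smoothed by the heat flow up to a time $T$. A random point is then driven back to time zero by the score, the logarithmic gradient of the smoothed density [2]. In practice this point is drawn from a convenient law $v_T$, which differs from the smoothed distribution. The output therefore need not have law $u_0$, and one may ask whether it still lies on the data support.

The main theorem of Liu and Zuazua [11, Thm. 3.4] says that it does, for the exact score and compactly supported data, under positivity, entropy and moment conditions on $v_T$. The apparent difficulty is that the drift can be of size $1/t$ as $t\to0^+$. They overcome it by propagating relative entropy bounds along the backward Fokker–Planck (FP) equation.

Our observation is that the singularity never has to be examined. The backward equation is linear, it preserves order and mass, and the heat flow is one of its solutions. Up to a remainder of small mass, any probability density lies below a large multiple of the heat flow at time $T$. It then stays below that multiple, up to the same small mass, at all earlier times. Since the heat flow concentrates on the data support, so does the generated law. Exchanging the two solutions shows that a positive initial density misses no part of the support.

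### 1.1. Organization

Section 2 fixes the setting and summarizes our contribution. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs; that of the main theorem is Section 4.1. Section 5 concludes.

## 2. Preliminaries and overview of the results

### 2.1. The forward and backward dynamics

Throughout, $T>0$, $\epsilon\ge0$, and $u_0\in\mathcal P(\mathbb R^d)$ has compact support $S$. We identify densities with the measures they define. Probability measures converge narrowly, that is, against bounded continuous functions; this is the weak-* convergence of [11].

The heat flow and its score are

$$
u(t)=G_t*u_0,\qquad G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad s=\nabla\log u .
$$

Thus $u(t)$ is the law of $Y+\sqrt{2t}\,\xi$, where $Y\sim u_0$ and $\xi$ is an independent standard Gaussian vector. In particular, $u(t)\to u_0$ as $t\to0^+$.

Given $v_T\in\mathcal P(\mathbb R^d)$, the *generative process* solves

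$$
X_t=X_T+(1+\epsilon)\int_t^T s(X_r,r)\,dr+\sqrt{2\epsilon}\,B_{T-t},\qquad 0<t\le T, \tag{2.1}
$$

where $X_T\sim v_T$ and $B$ is an independent Brownian motion. The associated *backward FP equation* is

$$
\partial_t v+\epsilon\Delta v-(1+\epsilon)\operatorname{div}(sv)=0,\qquad v(T)=v_T. \tag{2.2}
$$

A solution of (2.2) is a narrowly continuous curve $v:(0,T]\to\mathcal P(\mathbb R^d)$ that satisfies the equation in distributions and takes the value $v_T$ at $T$. Since $su=\nabla u$, the heat flow is a solution, with terminal value $u(T)$.

We use one classical fact, which concerns positive times only. Write $X^x$ for the solution of (2.1) with $X_T=x$.

**Lemma 2.1** (Representation of solutions). *For every $v_T\in\mathcal P(\mathbb R^d)$, equation (2.1) has a unique solution on $(0,T]$, and $v(t)=\operatorname{law}(X_t)$ is the unique solution of (2.2). Consequently, for bounded Borel $\varphi$ and $P_t\varphi(x):=\mathbb E\,\varphi(X_t^x)$,*

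$$
\int\varphi\,dv(t)=\int P_t\varphi\,dv_T,\qquad \int\varphi\,du(t)=\int P_t\varphi\,du(T). \tag{2.3}
$$

The proofs in [11] also rest on this correspondence. We recall its proof in Section 4.4.

### 2.2. Novelty of the approach

- *A shorter proof.* The concentration theorem follows from (2.3) and the inequality $a\le Mb+(a-Mb)_+$, for all $\epsilon\ge0$ at once.
- *Fewer hypotheses.* The entropy, moment and growth conditions of [11] are removed. Absolute continuity of $v_T$ gives concentration, and positivity of its density gives equality of the supports.
- *Rates.* The same inequality yields the scale $\sqrt t$ in probability, uniformly in $\epsilon$. The trajectory estimates of [11, Thm. 3.11] also receive a short proof.

## 3. Concentration and convergence

### 3.1. Concentration on the data support

For a probability density $v_T$ and $M>0$, set

$$
\alpha(M)=\int\big(v_T-Mu(T)\big)_+\,dx,\qquad \beta(M)=\int\big(u(T)-Mv_T\big)_+\,dx .
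$$

Since $u(T)>0$, dominated convergence gives $\alpha(M)\to0$ as $M\to\infty$. Likewise, $\beta(M)\to0$ if $v_T>0$ almost everywhere.

**Theorem 3.1** (Concentration of support). *Let $u_0$ have compact support $S$, let $T>0$ and $\epsilon\ge0$, and let $v_T$ be absolutely continuous.*

*(i) For every sequence $t_n\to0^+$, the family $\{v(t_n)\}$ is precompact in $\mathcal P(\mathbb R^d)$, and each limit point $v^*$ satisfies $\operatorname{supp}(v^*)\subset S$. If $v_T>0$ almost everywhere, then $\operatorname{supp}(v^*)=S$.*

*(ii) For every open set $U\supset S$,*

$$
\lim_{t\to0^+}v(t)(U)=\lim_{t\to0^+}\mathbb P(X_t\in U)=1 .
$$

*(iii) For all $\lambda>0$ and $t\in(0,T]$,*

$$
\mathbb P\big(\operatorname{dist}(X_t,S)\ge\lambda\sqrt t\,\big)\le \frac{2d}{\lambda}+\alpha(\lambda).
$$

*The right-hand side is independent of $t$ and $\epsilon$, and tends to zero as $\lambda\to\infty$.*

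**Remark 3.2** (Relation to the original statement). Assertions (i) and (ii) contain [11, Thm. 3.4]. That theorem assumes that $v_T>0$ almost everywhere and that $v_T\log v_T$ and $|x|^2v_T$ are integrable. For equality of the supports it also requires polynomial growth of $|\log v_T|$.

**Remark 3.3** (The remaining hypotheses). For $\epsilon=0$, the examples in [11, Rem. 3.10] show that neither absolute continuity nor positivity can simply be dropped.

For $\epsilon>0$, assertions (i) and (ii), with equality of the supports, hold for every $v_T\in\mathcal P(\mathbb R^d)$. Indeed, the drift is Lipschitz with linear growth on $[T/2,T]$. By Girsanov's theorem for such drifts [8, Prop. 5.3.6], the law of $X_{T/2}$ is equivalent to that of $X_T+\sqrt{2\epsilon}B_{T/2}$, hence to Lebesgue measure. One then applies the theorem with horizon $T/2$.

### 3.2. Convergence of the generative process

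The next two theorems are complements, and are not used to prove Theorem 3.1.

**Theorem 3.4** (Endpoint and mean-square rate). *Assume the hypotheses of Theorem 3.1.*

*(i) The limit $X_0=\lim_{t\to0^+}X_t$ exists almost surely. Its law $v^*$ satisfies $v^*\ll u_0$, so $X_0\in S$ almost surely. If $v_T>0$ almost everywhere, then also $u_0\ll v^*$.*

*(ii) Suppose that $H:=\int v_T\log\big(v_T/u(T)\big)\,dx$ is finite, and put $A=2\sqrt{2H+d\log2}$. Then, for $t\in(0,T]$,*

$$
\big(\mathbb E\operatorname{dist}(X_t,S)^2\big)^{1/2}\le A\sqrt t,
$$

$$
W_2(v(t),v^*)\le\big(\mathbb E|X_t-X_0|^2\big)^{1/2}\le\big((1+\epsilon)A+\sqrt{2\epsilon d}\,\big)\sqrt t .
$$

The hypotheses of [11] imply $H<\infty$, because compactness of $S$ gives $|\log u(x,T)|\le C(1+|x|^2)$.

### 3.3. Rates in the ODE setting

**Theorem 3.5** (Deterministic trajectories). *Let $u_0$ have compact support $S$, let $\epsilon=0$, and write $X_t=X_t^x$.*

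*(i) For Lebesgue-almost every $x$, the trajectory converges to a point of $S$ as $t\to0^+$.*

*(ii) With $K=\operatorname{conv}(S)$, for every $x$ and every $t\in(0,T]$,*

$$
\operatorname{dist}(X_t,K)\le\sqrt{t/T}\,\operatorname{dist}(x,K).
$$

*(iii) If $S$ is finite, then for almost every $x$ there are $y\in S$ and $C=C(u_0,x,T)$ such that $|X_t-y|\le C\sqrt t$ on $(0,T]$.*

This contains [11, Thm. 3.11], where (i) is stated for the lower limit of the distance to $S$. The full limit was obtained in the revised version [12, Thm. 3.7].

### 3.4. Related work and our contribution

#### 3.4.1. State of the art

The proof of the concentration theorem in [11] starts from Gaussian and exponential-moment bounds on $u$ and from finiteness of the terminal relative entropies. It then uses the data-processing inequality in both directions, the Donsker–Varadhan formula, and lower semicontinuity of the entropy. The revision [12, Thm. 3.1] keeps the hypotheses on $v_T$ and adds a Wasserstein rate, through an entropy and continuity-equation argument.

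The closest earlier idea is due to Pidstrigach [13, Thm. 1]. For $\epsilon=1$, he shows that absolute continuity or equivalence of the initial laws passes to the endpoint laws, with no moment condition. He identifies the generative process with the time reversal of the forward diffusion, which supplies the endpoint, and then changes the initial measure. That identification is specific to $\epsilon=1$.

Other results allow score errors but restrict the data and the noise. Alieva, Iyer, Novikov and Ryzhik [1] use a Lyapunov supermartingale for $\epsilon\ge1$ and data with a nondegenerate density on a compact $C^2$ manifold. Liao [10] treats empirical data for the reverse Ornstein–Uhlenbeck diffusion. Both allow arbitrary initial laws. Deterministic trajectories for finite data sets are studied through Voronoi cells in [3, 11, 15].

#### 3.4.2. Comparison and novelty

Our proof of Theorem 3.1 expresses Pidstrigach's principle as an inequality at each fixed positive time. In this form it needs neither a reversed path law nor an endpoint, so the value of $\epsilon$ is irrelevant. It also replaces all the entropy ingredients of [11, 12].

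The inequality itself is classical. It is a form of the $L^1$ contraction of order-preserving, mass-preserving maps [4], and the truncation is familiar from Le Cam's theory of contiguity [9]. Our contribution is to show that it suffices for the whole theorem.

The proof of Theorem 3.4 combines the change of measure of [13] with two ideas of [12]: finite mean length, used there for deterministic trajectories, and an entropy bound for the mean square of the score. We apply them directly to (2.1). For $\epsilon=0$ our Wasserstein constant equals the constant $A+\sqrt{\epsilon H}$ of [12]. For $\epsilon>0$ we do not recover that constant, and ours is larger for large $\epsilon$, although it also bounds the pathwise error.

The proof of Theorem 3.5 uses variation of constants, as does [6] for flow matching. The $L^p$ estimate [11, Thm. 3.1] is a separate result, which we neither use nor reprove.

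## 4. Proofs of main results

### 4.1. Proof of Theorem 3.1

**Step 1** (Comparison). Let $\varphi:\mathbb R^d\to[0,1]$ be Borel, so that $0\le P_t\varphi\le1$. Multiply

$$
v_T\le Mu(T)+\big(v_T-Mu(T)\big)_+
$$

by $P_t\varphi$, integrate, and use (2.3). Then do the same with $v_T$ and $u(T)$ exchanged. This gives, for all $t\in(0,T]$ and $M>0$,

$$
\int\varphi\,dv(t)\le M\int\varphi\,du(t)+\alpha(M),\qquad
\int\varphi\,du(t)\le M\int\varphi\,dv(t)+\beta(M). \tag{4.1}
$$

**Step 2** (Concentration). Since $\operatorname{dist}(Y+\sqrt{2t}\,\xi,S)\le\sqrt{2t}\,|\xi|$, Markov's inequality and the first bound in (4.1) give, for $\delta>0$,

$$
v(t)\{\operatorname{dist}(\cdot,S)\ge\delta\}\le \frac{2dt}{\delta^2}\,M+\alpha(M).
$$

Taking $\delta=\lambda\sqrt t$ and $M=\lambda$ proves (iii). For fixed $\delta$, letting $t\to0^+$ and then $M\to\infty$ shows that the left-hand side tends to zero. This proves (ii), because every open set containing the compact set $S$ contains a $\delta$-neighborhood of it.

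**Step 3** (Limit points). By (ii), with $U$ a ball, the sequence $v(t_n)$ is tight, hence precompact by Prokhorov's theorem. Let $v^*$ be a limit point. For continuous $\varphi:\mathbb R^d\to[0,1]$, passing to the limit in (4.1) gives

$$
\int\varphi\,dv^*\le M\int\varphi\,du_0+\alpha(M),\qquad
\int\varphi\,du_0\le M\int\varphi\,dv^*+\beta(M).
$$

In the first inequality, take $\varphi=\min\{1,\operatorname{dist}(\cdot,S)\}$ and let $M\to\infty$. Then $\int\varphi\,dv^*=0$, so $\operatorname{supp}(v^*)\subset S$. If $v_T>0$ almost everywhere, the second inequality with $\varphi=\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}v^*)\}$ gives the opposite inclusion in the same way. ∎

### 4.2. Proof of Theorem 3.4

Differentiating $u=G_t*u_0$ gives

$$
s(x,t)=\frac{m(x,t)-x}{2t},\qquad m(x,t)=\int y\,d\pi_{x,t}(y),\qquad d\pi_{x,t}(y)=\frac{G_t(x-y)}{u(x,t)}\,du_0(y). \tag{4.2}
$$

Each $\pi_{x,t}$ is a probability measure on $S$. Hence $D_t:=\int|X_t-y|^2\,d\pi_{X_t,t}(y)$ satisfies

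$$
\operatorname{dist}(X_t,S)^2\le D_t,\qquad |s(X_t,t)|^2\le \frac{D_t}{4t^2}. \tag{4.3}
$$

Let $\mathbb P$ and $\mathbb P_u$ be the laws of the pair $(X_T,B)$ when $X_T\sim v_T$ and $X_T\sim u(T)$, respectively. Then $d\mathbb P=f\,d\mathbb P_u$, with $f=v_T(X_T)/u(X_T,T)$. Under $\mathbb P_u$, the law of $X_t$ is $u(t)$, by Lemma 2.1.

**Step 1** (Existence of the endpoint). Fubini's theorem gives $\mathbb E_uD_t=\int|z|^2G_t(z)\,dz=2dt$. By (4.3) and the Cauchy–Schwarz inequality,

$$
\mathbb E_u\int_0^T|s(X_t,t)|\,dt\le\int_0^T\sqrt{\frac d{2t}}\,dt<\infty .
$$

So the right-hand side of (2.1) converges $\mathbb P_u$-almost surely as $t\to0^+$. Under $\mathbb P_u$, the limit $X_0$ has law $\lim u(t)=u_0$. Now $\mathbb P\ll\mathbb P_u$, and the two measures are equivalent if $v_T>0$ almost everywhere. This proves (i).

**Step 2** (Rate). By Jensen's inequality for $\pi_{x,t}$ and Fubini's theorem,

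$$
\mathbb E_u\,e^{D_t/8t}\le\int e^{|z|^2/8t}G_t(z)\,dz=2^{d/2}.
$$

Apply Young's inequality $ab\le a\log a-a+e^b$ with $a=f$ and $b=D_t/8t-\frac d2\log2$, and integrate against $\mathbb P_u$. Since $\mathbb E_uf=1$ and $\mathbb E_u[f\log f]=H$, we obtain $\mathbb E\,b\le H$, that is, $\mathbb ED_t\le A^2t$.

By (4.3), this gives the first estimate in (ii), and also $\|s(X_t,t)\|_{L^2(\mathbb P)}\le A/(2\sqrt t)$. Minkowski's inequality applied to

$$
X_0-X_t=(1+\epsilon)\int_0^ts(X_r,r)\,dr+\sqrt{2\epsilon}\,(B_T-B_{T-t})
$$

gives the bound on $\mathbb E|X_t-X_0|^2$. Finally, $(X_t,X_0)$ is a coupling of $v(t)$ and $v^*$. ∎

### 4.3. Proof of Theorem 3.5

Assertion (i) is Theorem 3.4(i) for a Gaussian $v_T$. For the other two, write $m_t=m(X_t,t)\in K$. By (4.2), the equation is $\dot X_t=(X_t-m_t)/2t$. Hence, for every $y\in\mathbb R^d$,

$$
\frac{X_t-y}{\sqrt t}=\frac{x-y}{\sqrt T}+\int_t^T\frac{m_r-y}{2r^{3/2}}\,dr. \tag{4.4}
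$$

**Step 1** (The convex hull). Take $y=0$, $t<T$ and $\theta=\sqrt{t/T}$. The weight $\sqrt t/(2r^{3/2})$ has integral $1-\theta$ over $[t,T]$. So (4.4) reads $X_t=\theta x+(1-\theta)z$ for some $z\in K$. Convexity of $\operatorname{dist}(\cdot,K)$ gives (ii).

**Step 2** (Finite support). Let $u_0=\sum_k w_k\delta_{y_k}$, with distinct points and positive weights. By (i), for almost every $x$ we have $X_t\to y_i$ for some $i$. For $j\ne i$,

$$
\pi_{X_t,t}(\{y_j\})\le\frac{w_j}{w_i}\exp\Big(-\frac{|X_t-y_j|^2-|X_t-y_i|^2}{4t}\Big),
$$

and the numerator in the exponent tends to $|y_i-y_j|^2>0$. Thus $|m_t-y_i|=O(e^{-c/t})$ for some $c>0$. With $y=y_i$, the integral in (4.4) converges absolutely on $(0,T]$, which proves (iii). ∎

### 4.4. Proof of the technical lemma

*Proof of Lemma 2.1.* Fix $t\in(0,T)$. The measure $\pi_{x,r}$ in (4.2) is proportional to $e^{\langle x,y\rangle/2r-|y|^2/4r}\,du_0(y)$. Every $x$-derivative of $m$ is therefore a polynomial in $1/r$ and the moments of $\pi_{x,r}$, and these moments are bounded because $S$ is compact.

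So, on $\mathbb R^d\times[t,T]$, the score is smooth, has linear growth, and has bounded spatial derivatives of every positive order. Hence (2.1) has a unique solution. By Itô's formula, its laws solve (2.2).

For uniqueness, put $L=\epsilon\Delta+(1+\epsilon)s\cdot\nabla$. For $\varphi\in C_c^\infty(\mathbb R^d)$ and $r\in[t,T]$, let $\psi(x,r)$ be the expectation of $\varphi(X_t)$ for the process started from $x$ at time $r$. We use Kolmogorov's backward equation [5, Ch. 5, Thm. 6.1]: for a constant, possibly zero, diffusion coefficient and a drift with the regularity above, $\psi$ is of class $C^{2,1}$ and

$$
\partial_r\psi=L\psi,\qquad \psi(\cdot,t)=\varphi .
$$

Moreover, $\psi$ is bounded, and so is $\nabla\psi$, by Grönwall's inequality.

Let $v$ be any solution of (2.2). Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin, and set $\chi_R=\chi(\cdot/R)$. Mollification and narrow continuity allow $\chi_R\psi$ as a test function, which gives

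$$
\int\chi_R\,P_t\varphi\,dv_T-\int\chi_R\,\varphi\,dv(t)
=-\int_t^T\!\!\int\big(\psi\,L\chi_R+2\epsilon\,\nabla\chi_R\cdot\nabla\psi\big)\,dv(r)\,dr .
$$

The last integrand is bounded uniformly in $R\ge1$, by the linear growth of $s$, and tends to zero pointwise as $R\to\infty$. Hence $\int\varphi\,dv(t)=\int P_t\varphi\,dv_T$ for all $\varphi\in C_c^\infty(\mathbb R^d)$, so $v(t)=\operatorname{law}(X_t)$. Applying this also to the solution $u$ gives (2.3). ∎

## 5. Conclusions and perspectives

### 5.1. Conclusions

For compactly supported data and the exact score, support concentration follows from two facts. The generated law and the heat flow are transported by the same Markov kernels, and the heat flow returns to the data. Comparing them proves the theorem for every absolutely continuous initialization. The explicit form of the score enters only in positive-time well-posedness and in the finer statements about trajectories.

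### 5.2. Perspectives

- *Other samplers.* The proof of Theorem 3.1 uses only (2.3) and the fact that $P_t$ maps functions with values in $[0,1]$ to such functions. It therefore applies to any family of Markov kernels that carries $u(T)$ to $u(t)$.
- *Learned scores.* With an approximate score, the heat flow no longer solves the generative equation, and (4.1) is not available as it stands. It would be interesting to know whether a comparison with a suitable supersolution recovers the robustness results of [1, 10].
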